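# How Many Test Locations Does a Linear-Time Kernel Stein Test Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite set Stein discrepancy (FSSD) test of goodness of fit evaluates a Stein witness function at $J$ test locations, and is meant to be run with a few well-chosen ones. We prove that no choice of a few locations works well in high dimension, even against a change of variance in a standard Gaussian model on $\mathbb R^d$. For any locations, weights and nonnegative kernels, the local Bahadur efficiency is at most $4\log J/d$. We find the exact tradeoff as $d\to\infty$. Over nonnegative features it is given by Shannon's distortion-rate function, and with the Gaussian kernel full efficiency takes $(1.611\ldots)^{d+o(d)}$ locations. The covariance-normalized statistic, which the FSSD avoids for computational reasons, needs only $d+1$. At a fixed level, $\exp(\Theta(\sqrt d))$ locations are necessary and sufficient to come within a constant factor of the local sample size of the quadratic-time kernel Stein test. With polynomially many locations, the loss against suitable alternatives exceeds any given power of $d$.

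## 1 Introduction

The kernel Stein discrepancy (KSD) test [6, 16] checks whether a sample comes from a density $p$ known up to a constant. Its cost is quadratic in the sample size. Jitkrittum, Xu, Szabó, Fukumizu and Gretton [13] obtained a linear-time test, the FSSD test, by evaluating the Stein witness function at $J$ optimized locations. For a one-dimensional Gaussian mean shift, they proved that one location gives more than twice the approximate Bahadur slope of the linear-time test of [16]. In experiments with $J=5$, their test was competitive with the KSD test. Unlike its two-sample predecessors [5, 12], the FSSD statistic is not normalized by the covariance of its features, because inverting that matrix during optimization is expensive [13, Remark 2].

We ask how much optimization of the locations can achieve. We allow an oracle that knows the alternative to choose them, along with a separate weight and kernel for each one.

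Our first contribution, in Section 3, is the exact tradeoff between $J$ and local Bahadur efficiency when the mean shift is replaced by a change of variance. Any fixed positive efficiency requires exponentially many locations. The normalized statistic reaches efficiency about $J/d$, so omitting the normalization has an exponential price.

Our second contribution, in Section 4, is a comparison with the KSD test at a fixed level. For each $r\ge2$ we give a local alternative against which the best Gaussian-kernel FSSD test needs $\Theta\big((\sqrt d/\log J)^{r-1}\big)$ times as many observations, throughout the range $\log J\le\sqrt d$. The case $r=2$ is the change of variance.

The closest earlier work is that of Huggins and Mackey [11], who observed empirically that the optimized FSSD test loses power relative to quadratic-time tests as the dimension grows. Our bounds show that such a loss can persist under perfect optimization. Xu and Matsuda [23] computed approximate slopes of Stein tests on manifolds. Choi and Kim [3] showed that two-sample tests with random Fourier features need a growing number of features to be consistent. Kalinke, Szabó and Sriperumbudur [15] gave conditions under which a Nyström approximation keeps the separation rate of the KSD test. Hagrass, Sriperumbudur and Balasubramanian [10] showed that spectral regularization improves that rate. We know of no earlier lower bound on the number of optimally chosen FSSD locations.

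Our lower bounds combine nonnegativity of the kernel with an entropy argument. Arguments of this kind are familiar from common information and nonnegative rank [22, 1], and an exponential cost of nonnegative features was recently shown for attention [17]. The matching constructions use random coding [20] and Rudelson's sampling argument [19].

## 2 The FSSD Test with General Windows

Unless stated otherwise, $p=\mathcal N(0,I_d)$, and $\mathbb E$ applied to a function of $x$ is expectation under $p$.

A *window* is a nonzero, nonnegative, bounded $C^1$ function $\phi$ on $\mathbb R^d$ with bounded gradient. Its Stein feature is
$$\tau_\phi:=\nabla\phi+\phi\,\nabla\log p .$$
Integration by parts gives, for every polynomial $f$,
$$\mathbb E[f\tau_\phi]=-\mathbb E[\phi\nabla f].\tag{1}$$

A *$J$-design* is a list of at most $J$ windows $\phi_j$. It is *Gaussian* if $\phi_j(x)=c_j\exp(-|x-v_j|^2/2\sigma_j^2)$. It is *standard* if, in addition, $c_j$ and $\sigma_j$ do not depend on $j$.

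Stack the features $\tau_{\phi_j}$ into one vector $\tau$. Let $\Sigma:=\mathbb E[\tau\tau^\top]$, with largest eigenvalue $\omega_1$. The test rejects for large values of
$$T_n:=\frac1{n-1}\sum_{i\ne i'}\tau(x_i)^\top\tau(x_{i'}).$$
For a standard design, $T_n$ is a constant multiple of the statistic $n\widehat{\mathrm{FSSD}^2}$ of [13]. The KSD statistic has the same form, with $\tau$ taking values in a Hilbert space. In that case the Frobenius norm $\|\Sigma\|_F$ means the Hilbert–Schmidt norm.

**Local Bahadur Efficiency** The approximate Bahadur slope of $T_n$ at an alternative $q$ is $|\mathbb E_q\tau|^2/\omega_1$ [13, Theorem 5]. The proof there applies to every design. The usual benchmark is $2\,\mathrm{KL}(q\|p)$, the exact slope of the likelihood ratio test.

The *variance problem* is $q_\theta=\mathcal N(0,(1+\theta)I_d)$. Its score at $\theta=0$, scaled to unit variance, is
$$u_2(x):=\frac{|x|^2-d}{\sqrt{2d}}.$$
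Since $\mathbb E_{q_\theta}\tau=\theta\sqrt{d/2}\,\mathbb E[u_2\tau]+o(\theta)$ and $2\,\mathrm{KL}(q_\theta\|p)\sim d\theta^2/2$, the local efficiency is
$$\mathrm{eff}:=\lim_{\theta\to0}\frac{|\mathbb E_{q_\theta}\tau|^2/\omega_1}{2\,\mathrm{KL}(q_\theta\|p)}=\frac{|\mathbb E[u_2\tau]|^2}{\omega_1}\in[0,1].$$
For a mean shift, the corresponding quantity tends to $1$ with a single location as the bandwidth grows, because $\tau(x)\to-x$. This holds in every dimension.

## 3 Bahadur Efficiency and the Number of Locations

**Key Idea** A nonnegative window tilts $p$ into another probability density. It responds to a change of variance only through the mean of that density. Moving the mean by a distance $t$ costs relative entropy at least $t^2/2$. The null covariance limits the average relative entropy of $J$ windows to $\log J$.

To make this precise, let $\lambda$ be the largest eigenvalue of the Gram matrix $G:=(\mathbb E[\phi_j\phi_l])_{j,l}$, and put
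$$w_j:=\frac{(\mathbb E\phi_j)^2}{\lambda},\qquad \pi_j:=\frac{\phi_j\,p}{\mathbb E\phi_j},\qquad m_j:=\mathbb E_{\pi_j}x .$$
By (1), every polynomial $u$ satisfies
$$|\mathbb E[u\tau]|^2=\lambda\sum_jw_j\,|\mathbb E_{\pi_j}\nabla u|^2.\tag{2}$$

**Lemma 1** (Entropy budget). *For every design:*

1. $\omega_1\ge\lambda$ *and* $\|\Sigma\|_F\ge\sqrt d\,\lambda$.
2. $\sum_jw_j(\mathbb E_{\pi_j}f)^2\le\mathbb Ef^2$ *for all $f\in L^2(p)$. In particular, $\sum_jw_j\le1$.*
3. $\frac12|m_j|^2\le\mathrm{KL}(\pi_j\|p)\le\log\int\pi_j^2/p\le\log(1/w_j)$.

*Proof.* For any linear combination $\phi$ of the windows, integration by parts gives
$$\mathbb E(\partial_i\phi-x_i\phi)^2=\mathbb E\phi^2+\mathbb E(\partial_i\phi)^2\ge\mathbb E\phi^2 .$$
So for each coordinate $i$, the principal submatrix of $\Sigma$ formed by the $i$th coordinates of the features dominates $G$. These $d$ submatrices are disjoint, which proves claim 1.

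Claim 2 is the inequality $\sum_j(\mathbb E[\phi_jf])^2\le\lambda\,\mathbb Ef^2$. In claim 3, the first step is (K1) of Section H and the second is Jensen's inequality. The third is $\mathbb E\phi_j^2\le\lambda$. ∎

For $J\ge3$ and at most $J$ positive weights with sum $W\le1$, concavity gives
$$\sum_jw_j\log(1/w_j)\le W\log(J/W)\le\log J.\tag{3}$$
Since $\nabla u_2=\sqrt{2/d}\,x$, equation (2) and claim 1 give
$$\mathrm{eff}\le\frac2d\sum_jw_j|m_j|^2.\tag{4}$$
The first bound below follows from (3), (4) and claim 3. The remaining proofs are in the supplement.

**Theorem 2** (Efficiency in the variance problem). *For all $d\ge1$ and $J\ge3$, every $J$-design satisfies*
$$\mathrm{eff}\le\frac{4\log J}{d}\qquad\text{and}\qquad\mathrm{eff}\le2\Big(1+\frac2d\Big)\big(1-J^{-2/d}\big).$$

For example, with $J=5$ and $d=50$ the efficiency is below $0.13$, for any nonnegative kernel and any tuning.

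The second bound is asymptotically exact. The Gaussian kernel has its own exact tradeoff, described by the increasing bijection
$$\Gamma:[0,1)\to[0,\infty),\qquad\Gamma(a):=\frac a{1+a}-\frac12\log(1-a^2).$$

**Theorem 3** (Exact tradeoff). *Let $d\to\infty$ and $(\log J)/d\to R\in[0,\infty)$.*

1. *The supremum of* $\mathrm{eff}$ *over all $J$-designs tends to $\min\{1,\,2(1-e^{-2R})\}$. Translates of one radial window achieve this limit.*
2. *The supremum over Gaussian $J$-designs tends to $\min\{1,\,2\Gamma^{-1}(R)\}$. Standard designs achieve this limit.*

Here $e^{-2R}$ is the distortion-rate function of a standard Gaussian source. The smallest growth rate that allows efficiency tending to one is $J=(\sqrt2)^{\,d+o(d)}$ for arbitrary windows. For the statistic of [13] it is
$$J=\big(2e^{1/3}/\sqrt3\big)^{d+o(d)}=(1.611\ldots)^{d+o(d)}.$$

**The Price of Omitting the Normalization** The normalized statistic of [13, Remark 2] has a chi-squared null limit. Its local efficiency is $\mathrm{eff}_{\rm norm}:=\mu^\top\Sigma^{+}\mu$, where $\mu=\mathbb E[u_2\tau]$ and $\Sigma^+$ is the pseudoinverse.

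**Proposition 4.** *For $2\le J\le d+1$, the supremum of $\mathrm{eff}_{\rm norm}$ over standard $J$-designs is at least $(J-1)/d$. Over all $J$-designs it is at most $J/d$.*

Thus $d+1$ locations carry essentially all the local information, but the unnormalized sum of squares extracts only a fraction $O(\log d/d)$ of it.

*Remark 1.* The tuning criterion $\mathrm{FSSD}^2/\sigma_{H_1}$ of [13] does not reveal this loss. As $\theta\to0$, it is proportional to $|\mu|^2/(\mu^\top\Sigma\mu)^{1/2}$, the correlation of $\mu^\top\tau$ with $u_2$. Consider the $2d$ functions $e^{\pm\delta x_i}$, which form a limit of standard designs (Section F). As $\delta\to0$, a multiple of $\mu^\top\tau$ tends to $\sum_i(x_i^2-1)$, so the correlation tends to $1$. Yet $\mathrm{eff}\le2\delta^2/d\to0$ by (4).

The bound of order $\log J/d$ is not special to Gaussian models.

**Proposition 5** (Log-concave models). *Let $p\propto e^{-V}$, with $V\in C^2$ and $I\preceq\nabla^2V\preceq KI$. Let $u$ be $|x-\mathbb E_px|^2$, standardized to mean $0$ and variance $1$ under $p$. For $J\ge3$, every $J$-design satisfies*
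$$|\mathbb E_p[u\tau]|^2/\omega_1\le4K^2\log J/d .$$

## 4 Test Power Relative to the Quadratic-Time Test

Bahadur efficiency concerns vanishing significance levels. We now fix a level $\alpha$ and a target power $\beta$, with $0<\alpha<\beta<1$.

Let $u$ have mean $0$ and variance $1$ under $p$. Let $(q_\theta)$ be any family with $q_0=p$ that is differentiable in quadratic mean with score $u$. One example is $q_\theta\propto p\,(1+\theta u/2)^2$. Put $\mu:=\mathbb E[u\tau]$.

Write $T_n=\frac{n}{n-1}\big(|n^{-1/2}\sum_i\tau(x_i)|^2-n^{-1}\sum_i|\tau(x_i)|^2\big)$. By the central limit theorem, contiguity and Le Cam's third lemma, under $q_{t/\sqrt n}$,
$$T_n\xrightarrow{d}|Z+t\mu|^2-\operatorname{tr}\Sigma,\qquad Z\sim\mathcal N(0,\Sigma).$$
This holds for both the FSSD and the KSD. The limiting power is $\mathbb P(|Z+t\mu|^2>z_\alpha)$, where $z_\alpha$ is the $(1-\alpha)$-quantile of $|Z|^2$. By contiguity, the plug-in threshold of [13, Theorem 3] gives the same limit.

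Define the *local sample size*
$$N:=\inf\big\{t^2:\ \mathbb P(|Z+t\mu|^2>z_\alpha)\ge\beta\big\}.$$
For small $\theta$, the test needs about $N/\theta^2$ observations.

**Lemma 6.** *There are constants $c,C>0$, depending only on $\alpha$ and $\beta$, such that*
$$c\,\|\Sigma\|_F/|\mu|^2\le N\le C\,\|\Sigma\|_F/|\mu|^2 .$$

From now on, the KSD test uses the kernel $\exp(-|x-y|^2/(2\sqrt d))$. This choice does not depend on the alternative.

**Theorem 7** (Locations needed to match the KSD test). *For all integers $d\ge r\ge2$, there is a polynomial $u_r$ of degree $r$, with mean $0$ and variance $1$, such that the following hold for the score $u_r$ and all $J\ge3$. For $r=2$ it is the score of the variance problem. The constants depend only on $r,\alpha,\beta$.*

1. *Every Gaussian $J$-design has*
$$N\ge c\,\frac{d^{\,r-1/2}}{(\log J)^{r-1}}.$$
*For $r=2$, this holds for every $J$-design.*
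2. *Some standard $J$-design has*
$$N\le C\,\frac{d^{\,r-1/2}}{\min\{\log J,\sqrt d\}^{r-1}}.$$
3. *The KSD test has $c\,d^{r/2}\le N\le C\,d^{r/2}$.*

The best Gaussian design is therefore within a constant factor of the KSD test if and only if $\log J\gtrsim\sqrt d$. With polynomially many locations, it needs a factor of order at least $(\sqrt d/\log d)^{r-1}$ more observations.

*Remark 2.* Let $A$ be any symmetric orthogonal matrix. The standardized score of $\mathcal N(0,I+\theta A)$ has gradient $\sqrt{2/d}\,Ax$, so $|\mu|^2$ does not depend on $A$. Theorems 2 and 3, and Theorem 7 with $r=2$, hold unchanged for all these covariance alternatives.

Theorem 7 lets $n\to\infty$ with the dimension and design fixed. For the signal-to-noise ratio
$$\mathrm{SNR}:=\mathbb E_qT_n\big/(\operatorname{Var}_pT_n)^{1/2},$$
the gap is present at every sample size.

**Proposition 8** (Finite samples). *Let $q=\mathcal N(0,(1+\theta)I_d)$, with $d\ge2$ and $\theta^2\le1/d$. There are absolute constants $c,C>0$ such that, for all $n\ge2$, $J\ge3$ and all $J$-designs,*
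$$\mathrm{SNR}_{\rm FSSD}\le C\,n\theta^2\,\frac{\log J}{\sqrt d},\qquad\mathrm{SNR}_{\rm KSD}\ge c\,n\theta^2.$$

The first bound also holds, conditionally, for a design learned on independent data. Take $\theta=d^{-1/2}$ and $n$ of order $d$. The KSD statistic then costs $O(d^3)$ operations, while an FSSD statistic with a comparable signal-to-noise ratio needs $\exp(\Omega(\sqrt d))$ locations.

**Scope** The lower bounds concern unnormalized sums of squares of Stein features with nonnegative windows. They do not cover the non-Euclidean norms of [11], or signed features. Nonnegativity is essential: the $d$ signed functions $\phi_j(x)=x_j$ give the features $\delta_{ij}-x_ix_j$, for which $\mathrm{eff}=1$ with no normalization.

---

# Supplementary

## A Proof of Theorem 2

It remains to prove the second bound. Let $W=\sum_jw_j$, $P_j=w_j/W$ and $\bar\pi=\sum_jP_j\pi_j$. Put
$$a=\frac1d\sum_jP_j|m_j|^2,\qquad s^2=\frac1d\sum_jP_j\operatorname{tr}\operatorname{Cov}(\pi_j),\qquad t=a+s^2=\frac1d\,\mathbb E_{\bar\pi}|x|^2 .$$
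By (4), $\mathrm{eff}\le2Wa$.

Jensen's inequality and claim 2 of Lemma 1 give $(\mathbb E_{\bar\pi}f)^2\le\mathbb Ef^2/W$. Taking $f=\bar\pi/p$ yields $\int\bar\pi^2/p\le1/W$, so $\mathrm{KL}(\bar\pi\|p)\le\log(1/W)$. Since $\operatorname{tr}\operatorname{Cov}(\bar\pi)\le dt$, (K1) implies
$$t-1-\log t\le\tfrac2d\log(1/W).$$
Equivalently, $z:=e^{t-1}W^{2/d}/t\le1$.

Next apply (K1) and claim 3 of Lemma 1 to each $\pi_j$, and average with weights $P_j$. Concavity of the logarithm and (3) give
$$t-1-\log s^2\le\tfrac2d\log(J/W).$$
Equivalently, $s^2\ge tzJ^{-2/d}$. Since $W=(zte^{1-t})^{d/2}$ and $a=t-s^2$,
$$Wa\le\Big[t^{1+d/2}e^{(1-t)d/2}\Big]\Big[z^{d/2}\big(1-zJ^{-2/d}\big)\Big].$$

The first bracket is largest at $t=1+2/d$, where it equals $(1+2/d)^{1+d/2}/e\le1+2/d$. The second bracket increases in $z$ as long as $zJ^{-2/d}\le(1+2/d)^{-1}$. This holds on $[0,1]$, because $J^{-2/d}\le e^{-2/d}$. So the second bracket is at most $1-J^{-2/d}$. ∎

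## B Proof of Theorem 3

### B.1 Upper bounds

The upper bound in claim 1 follows from Theorem 2 and $\mathrm{eff}\le1$.

For claim 2, completing the square shows that if $\pi=\mathcal N(m,(1-b)I)$ with $0<b<1$, then
$$\int\pi^2/p=e^{dF(|m|^2/d,\;b)},\qquad F(a,b):=\frac a{1+b}-\frac12\log(1-b^2).\tag{5}$$
Note that $F(a,a)=\Gamma(a)$.

In a Gaussian design, $\pi_j=\mathcal N(m_j,(1-b_j)I)$ with $b_j=1/(1+\sigma_j^2)$. Put $a_j=|m_j|^2/d$. Claim 3 of Lemma 1, and claim 2 with $f=u_2$, give
$$w_j\le e^{-dF(a_j,b_j)},\qquad\sum_jw_j(a_j-b_j)^2\le2/d .$$

Fix $a'\in(\Gamma^{-1}(R),1)$ and $\delta>0$ with $\Gamma(a')\ge R+2\delta$. Split $\sum_jw_ja_j$ into three parts.

- If $|a_j-b_j|>\delta$, then $a_j\le1+|a_j-b_j|\le(\delta^{-2}+\delta^{-1})(a_j-b_j)^2$. These terms contribute $O(1/d)$.
- If $|a_j-b_j|\le\delta$ and $b_j\ge a'$, then $F(a_j,b_j)\ge\Gamma(b_j)-\delta\ge R+\delta$. These terms contribute at most $(1+\delta)Je^{-d(R+\delta)}=o(1)$.
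- The remaining terms have $a_j\le a'+\delta$, and contribute at most $a'+\delta$.

By (4), $\mathrm{eff}\le2(a'+\delta)+o(1)$, uniformly over Gaussian $J$-designs. Let $\delta\downarrow0$ and then $a'\downarrow\Gamma^{-1}(R)$.

### B.2 Constructions

We may assume $R>0$. Fix $a\in(0,1/2]$ with $\Gamma(a)<R$ for claim 2, or with $-\frac12\log(1-a)<R$ for claim 1. It suffices to construct designs of the stated kind with $\mathrm{eff}\ge2a-o(1)$. Implied constants may depend on $a$ and $R$.

For a window $\phi$, define a positive operator $C_\phi$ on $L^2(p)$ by $\langle f,C_\phi f\rangle=|\mathbb E[f\tau_\phi]|^2$. It has rank at most $d$ and norm at most $\mathbb E|\tau_\phi|^2$. The operator $\sum_jC_{\phi_j}$ has the same nonzero eigenvalues as $\Sigma$, so
$$\mathrm{eff}=\frac{\langle u_2,\sum_jC_{\phi_j}u_2\rangle}{\|\sum_jC_{\phi_j}\|}.\tag{6}$$

**Step 1: a continuum of locations.** Let $\rho=\sqrt a$ and $s=\sqrt{1-a}$. For $y\in\mathbb R^d$, let $L_y$ be the density of $\mathcal N(\rho y,s^2I)$ relative to $p$. Then $\int L_y(x)\,p(y)\,dy=1$ for every $x$. Moreover, $L_y$ is a multiple of a Gaussian kernel section:
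$$k_y(x):=\exp\Big(-\frac{a\,|x-y/\rho|^2}{2s^2}\Big)=s^de^{-|y|^2/2}L_y(x).\tag{7}$$

Let $f$ be a polynomial, with component $f_l$ of Hermite degree $l$. By (1) and (K3),
$$\int\langle f,C_{L_y}f\rangle\,p(y)\,dy=\sum_{l\ge1}l\,a^{l-1}\,\mathbb Ef_l^2\le\mathbb Ef^2,$$
where the last step uses $a\le1/2$. Also $\langle u_2,C_{L_y}u_2\rangle=2a|y|^2/d$.

Let $S=\{y:\ \big||y|^2-d\big|\le d^{2/3}\}$, which has $p$-probability $1-o(1)$. For a family of windows $\psi_y$, put $\bar C=\int_SC_{\psi_y}\,p(y)\,dy$. Polynomials are dense in $L^2(p)$, so the choice $\psi_y=L_y$ satisfies
$$\|\bar C\|\le1+o(1),\qquad\langle u_2,\bar Cu_2\rangle\ge2a-o(1).\tag{8}$$
We will also need, for some $R'<R$,
$$\sup_{y\in S}\mathbb E|\tau_{\psi_y}|^2\le e^{dR'+o(d)}.\tag{9}$$

We have $\tau_{L_y}=-L_y\,(x-\rho y)/s^2$. The measure $L_y^2\,p$ is a multiple of $\mathcal N\big(\frac{2\rho y}{1+a},\frac{s^2}{1+a}I\big)$. By (5), its mass is $e^{d\Gamma(a)+o(d)}$, uniformly for $y\in S$. So $\psi_y=L_y$ satisfies the bound in (9) with $R'=\Gamma(a)$. We use this family for claim 2.

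**Step 2: capped windows, for claim 1.** Choose $\varepsilon\in(0,1/2)$ with $R':=-\log s+\varepsilon<R$. Put
$$h=e^{-(1/2-\varepsilon)d},\qquad\chi_y=\frac1{1+k_y/h},\qquad\psi_y=L_y\chi_y .$$
Since $k_y\chi_y\le h$, equation (7) gives $\sup_x\psi_y(x)\le e^{dR'+o(d)}$ for $y\in S$.

Write $x=\rho y+sz$ and $g=|x|+2|z|/s$. From $\nabla\psi_y=\chi_y^2\nabla L_y$ and $\nabla L_y=L_y(x-z/s)$, we get
$$\tau_{\psi_y}=L_y\big[(\chi_y^2-\chi_y)x-\chi_y^2z/s\big].$$
Hence
$$|\tau_{\psi_y}|\le\psi_y\,g,\qquad|\tau_{\psi_y}-\tau_{L_y}|\le L_y(1-\chi_y)\,g.$$
Under the density $L_yp$, the vector $z$ is standard normal. So $\mathbb E[L_yg^4]=O(d^2)$, uniformly for $y\in S$. It follows that $\mathbb E|\tau_{\psi_y}|^2\le(\sup\psi_y)\,\mathbb E[L_yg^2]\le e^{dR'+o(d)}$, which is (9).

To check (8), note that $k_y(x)=\exp(-|sy-\rho z|^2/2)$ and
$$|sy-\rho z|^2=s^2|y|^2-2s\rho\,y^\top z+a|z|^2 .$$
For large $d$ and all $y\in S$, Gaussian and chi-squared tail bounds show that this is at least $(1-\varepsilon)d$ outside an event of probability $e^{-cd}$. Outside that event, $1-\chi_y\le k_y/h\le e^{-\varepsilon d/2}$. By Cauchy–Schwarz,
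$$\delta_d^2:=\sup_{y\in S}\mathbb E\big[L_y(1-\chi_y)^2g^2\big]\to0 .$$
Applying Cauchy–Schwarz again, for every $f\in L^2(p)$,
$$\int_S\big|\mathbb E[f(\tau_{\psi_y}-\tau_{L_y})]\big|^2p(y)\,dy\le\delta_d^2\int\mathbb E[L_yf^2]\,p(y)\,dy=\delta_d^2\,\mathbb Ef^2 .$$
So replacing $L_y$ by $\psi_y$ changes $\langle f,\bar Cf\rangle^{1/2}$ by at most $\delta_d(\mathbb Ef^2)^{1/2}$. Thus (8) holds for the capped windows too.

**Step 3: sampling $J$ locations.** Let $c_S=\int_Se^{|y|^2}p(y)\,dy$. Draw $y_1,\dots,y_J$ independently from the density $c_S^{-1}e^{|y|^2}p(y)\mathbf 1_S(y)$, and put
$$\phi_j=\sqrt{c_S}\;e^{-|y_j|^2/2}\,\psi_{y_j}.$$
By (7), these windows are translates of one radial function. When $\psi_y=L_y$, they form a standard design.

The operators $C_j:=C_{\phi_j}$ are independent with mean $\bar C$. Since $c_Se^{-|y|^2}\le e^{2d^{2/3}}$ on $S$, (9) gives $\|C_j\|\le M=e^{dR'+o(d)}$.

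Let $\Delta$ be the expectation of $\|J^{-1}\sum_jC_j-\bar C\|$. Symmetrize with independent random signs. Given the $y_j$, all the $C_j$ act on a common subspace of dimension at most $dJ$, and $C_j^2\preceq MC_j$. So (K4) and Jensen's inequality give
$$\Delta\le\frac2J\sqrt{2\log(2dJ)}\,\sqrt{MJ\,(\|\bar C\|+\Delta)}.$$
Because $R'<R$, we have $M\log(2dJ)/J\to0$, and therefore $\Delta\to0$. By (6) and (8), some realization has $\mathrm{eff}\ge2a-o(1)$. ∎

## C Proof of Proposition 4

The quantity $\mu^\top\Sigma^+\mu$ is the largest squared correlation of $u_2$ with a function $f=\sum_jb_j^\top\tau_{\phi_j}$, where $b_j\in\mathbb R^d$.

For the upper bound, let $U$ be the span of the $b_j$, so $\dim U\le J$. Integration by parts along $U$ gives $\mathbb E[f\mid x_{U^\perp}]=0$. Hence
$$|\mathbb E[fu_2]|=\frac{|\mathbb E[f\,(|x_U|^2-\dim U)]|}{\sqrt{2d}}\le\sqrt{J/d}\;(\mathbb Ef^2)^{1/2}.$$

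For the lower bound, use bandwidth $\sigma$ and the locations $0$ and $\sigma^2\delta e_i$, for $1\le i<J$. Rescaling individual windows does not change the span of the features. After rescaling, the features converge in $L^2(p)$, as $\sigma\to\infty$, to those of the functions $1$ and $e^{\delta x_i}$.

As $\delta\to0$, the $i$th coordinate of $(\tau_{e^{\delta x_i}}-\tau_1)/\delta$ converges in $L^2(p)$ to $1-x_i^2$. The squared correlation of $\sum_{i<J}(1-x_i^2)$ with $u_2$ is $(J-1)/d$. ∎

## D Proof of Proposition 5

In this section, $\mathbb E$ refers to $p\propto e^{-V}$. Translate so that $\mathbb Ex=0$.

Equation (1) still holds, and
$$\mathbb E(\partial_i\phi-\phi\,\partial_iV)^2=\mathbb E(\partial_i\phi)^2+\mathbb E[\phi^2\partial_i^2V]\ge\mathbb E\phi^2 .$$
So Lemma 1 holds, with (K2) in place of (K1). By (2) and (3),
$$\big|\mathbb E[|x|^2\tau]\big|^2/\omega_1\le4\sum_jw_j|m_j|^2\le8\log J .$$
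It remains to show that $\operatorname{Var}|x|^2\ge2d/K^2$.

Put $M=\mathbb E|x|^2$ and $f=x^\top\nabla V-d$. Integration by parts gives $\mathbb E[fg]=\mathbb E[x^\top\nabla g]$ for $g=1$, $g=|x|^2$ and $g=f$. These three choices give, in order,
$$d=\mathbb E\big[x^\top(\nabla V(x)-\nabla V(0))\big]\le KM,\qquad\mathbb E[f|x|^2]=2M,\qquad\mathbb Ef^2\le d+KM\le2KM.$$
Since $\mathbb Ef=0$, Cauchy–Schwarz yields $\operatorname{Var}|x|^2\ge4M^2/(2KM)\ge2d/K^2$. ∎

## E Proof of Lemma 6

If $\mu=0$, all three quantities are infinite. Otherwise, rescale so that $\|\Sigma\|_F=1$, and write
$$|Z+t\mu|^2=Q+D+\nu,\qquad Q=|Z|^2,\quad D=2t\langle\mu,Z\rangle,\quad\nu=t^2|\mu|^2 .$$
Then $\operatorname{Var}Q=2$. The variable $D$ is centred, uncorrelated with $Q$, and has variance at most $4\nu$.

Chebyshev's inequality gives $z_\alpha\le\operatorname{tr}\Sigma+\sqrt{2/\alpha}$. For $\nu>\sqrt{2/\alpha}$, it also bounds the type II error by $(2+4\nu)/(\nu-\sqrt{2/\alpha})^2$. This is at most $1-\beta$ once $\nu$ exceeds a constant.

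Conversely, (K5) gives $\mathbb P(|Q-z_\alpha|\le\delta)\le C_0\sqrt\delta$. So for every $\delta>0$, the power is at most
$$\alpha+C_0\sqrt\delta+(4\nu+\nu^2)/\delta^2 .$$
Choose $\delta$ with $C_0\sqrt\delta=(\beta-\alpha)/2$. The power is then below $\beta$ whenever $\nu$ is below a positive constant. ∎

## F Proof of Theorem 7

**The alternatives.** Write $x_S=\prod_{i\in S}x_i$. We need $u=u_r$ to have two properties.

- **(a)** Each $\partial_iu$ is a linear combination of monomials $x_S$ with $|S|=r-1$, and $\mathbb E|\nabla u|^2=r$.
- **(b)** $|\nabla u(m)|^2\le C\,(|m|^2/d)^{r-1}$ for all $m\in\mathbb R^d$.

Both hold for $u_2$. For $r\ge3$, take
$$u_r=\binom dr^{-1/2}\sum_{|S|=r}\epsilon_S\,x_S,\qquad\epsilon_S\in\{\pm1\}.$$
This has mean $0$, variance $1$ and property (a). We obtain (b) by the random-sign argument of Kahane, Salem and Zygmund [14].

Consider the multilinear form
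$$U(y^1,\dots,y^r)=\sum_{i_1,\dots,i_r\text{ distinct}}\epsilon_{\{i_1,\dots,i_r\}}\,y^1_{i_1}\cdots y^r_{i_r}.$$
For independent uniform signs and fixed unit vectors, this is a Rademacher sum with variance at most $r!$. The unit sphere has a $1/(2r)$-net with at most $(1+4r)^d$ points. The norm of $U$ is at most twice the maximum of $|U|$ over $r$-tuples from this net. By Hoeffding's inequality [9] and a union bound, some choice of signs has $\|U\|\le C\sqrt d$. Property (b) follows from
$$y^\top\nabla u_r(m)=\binom dr^{-1/2}\frac{U(y,m,\dots,m)}{(r-1)!},\qquad\binom dr\ge(d/r)^r .$$

By Lemma 6, it suffices in each claim to estimate $|\mu|^2/\|\Sigma\|_F$.

**Proof of Claim 1.** In a Gaussian design each $\pi_j$ is a product measure, so (a) gives $\mathbb E_{\pi_j}\nabla u=\nabla u(m_j)$. For $r=2$ this holds in every design, because $\nabla u_2$ is linear. By (2), (b) and Lemma 1,
$$|\mu|^2\le C\lambda\,d^{-(r-1)}\sum_jw_j\log^{r-1}(1/w_j).$$
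Terms with $w_j\ge J^{-2}$ contribute at most $(2\log J)^{r-1}$ to the sum. Each other term is at most $C\sqrt{w_j}\le C/J$. Since $\|\Sigma\|_F\ge\sqrt d\,\lambda$,
$$|\mu|^2/\|\Sigma\|_F\le C\,(\log J)^{r-1}d^{-(r-1/2)} .$$

**Proof of Claim 2.** Let $\ell=\min\{\frac12\log J,\sqrt d\}$. Draw $m_1,\dots,m_J$ independently and uniformly from $\{\pm\sqrt{\ell/d}\}^d$, and put
$$\phi_j(x)=e^{m_j^\top x-\ell/2}.$$
These are exponential features of the kind used in [4].

They form a limit of standard designs. With bandwidth $\sigma$ and locations $\sigma^2m_j$, the Gaussian windows are a common multiple of $\phi_j(x)e^{-|x|^2/2\sigma^2}$. As $\sigma\to\infty$, the features of these functions converge in $L^2(p)$ to $\tau_{\phi_j}=(m_j-x)\phi_j$. It therefore suffices to bound the ratio for the $\phi_j$.

The $(j,l)$ block of $\Sigma$ is $e^{m_j^\top m_l}(I+m_lm_j^\top)$. Its Frobenius norm is at most $2\sqrt d\,e^{m_j^\top m_l}$. For $j\ne l$, the mean of $e^{2m_j^\top m_l}$ is $\cosh(2\ell/d)^d\le e^{2\ell^2/d}\le e^2$. So the mean of $\|\Sigma\|_F^2$ is at most
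$$4d\,(Je^{2\ell}+J^2e^2)\le36\,dJ^2 .$$
By (1) and (a), $|\mu|^2=\sum_j|\nabla u(m_j)|^2$, which has mean $Jr(\ell/d)^{r-1}$. Some realization therefore satisfies
$$|\mu|^2/\|\Sigma\|_F\ge\frac{r\,(\ell/d)^{r-1}}{6\sqrt d}.$$

**Proof of Claim 3.** Let $b=d^{-1/2}$ and $k(x,y)=e^{-b|x-y|^2/2}$. The Stein kernel is
$$h_p(x,y)=\langle\tau(x),\tau(y)\rangle=k(x,y)\big[x^\top y+bd-(b+b^2)|x-y|^2\big].$$
For independent $x,y\sim p$,
$$|\mu|^2=\mathbb E\big[k(x,y)\,\nabla u(x)^\top\nabla u(y)\big],\qquad\|\Sigma\|_F^2=\mathbb E\,h_p^2(x,y).$$

Use the independent standard normal vectors $x_\pm=(x\pm y)/\sqrt2$. In one coordinate, the means of $k$, $xk$ and $xyk$ are $(1+2b)^{-1/2}$, $0$ and $b(1+2b)^{-3/2}$. So (a) gives
$$|\mu|^2=r\,(1+2b)^{-d/2}\Big(\frac b{1+2b}\Big)^{r-1}.$$

In the same variables,
$$h_p=e^{-b|x_-|^2}\Big[\tfrac12|x_+|^2+bd-\tfrac12(1+2b)^2|x_-|^2\Big].$$
The weight $e^{-2b|x_-|^2}$ has mean $(1+4b)^{-d/2}$, and tilts the law of $x_-$ to $\mathcal N(0,I/(1+4b))$. Put
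$$\zeta=\frac{(1+2b)^2}{1+4b}=1+\frac{4b^2}{1+4b}\in[1,1+b].$$
Under the tilted law, the bracket has mean $bd-(\zeta-1)d/2\in[0,\sqrt d]$ and variance $(1+\zeta^2)d/2\in[d,3d]$. Hence
$$\sqrt d\,(1+4b)^{-d/4}\le\|\Sigma\|_F\le2\sqrt d\,(1+4b)^{-d/4}.$$
Finally, $(1+4b)^{-d/4}=\zeta^{d/4}(1+2b)^{-d/2}$ and $1\le\zeta^{d/4}\le e^{b^2d}=e$. Thus
$$\|\Sigma\|_F\asymp\sqrt d\,(1+2b)^{-d/2},\tag{10}$$
and $|\mu|^2/\|\Sigma\|_F\asymp b^{r-1}/\sqrt d=d^{-r/2}$. ∎

## G Proof of Proposition 8

Under $p$, the terms of $T_n$ for distinct unordered pairs are uncorrelated. So for both tests,
$$\mathrm{SNR}=\sqrt{n(n-1)/2}\;\,|\mathbb E_q\tau|^2/\|\Sigma\|_F .$$
Integration by parts under $q$ gives $\mathbb E_q\tau_\phi=-\frac\theta{1+\theta}\,\mathbb E_q[\phi\,x]$.

For the FSSD, we repeat the argument of Lemma 1 with a different reference density. Put
$$B=\int\frac{q^2}p=(1-\theta^2)^{-d/2},\qquad\tilde p=\frac{q^2}{Bp}=\mathcal N\Big(0,\frac{1+\theta}{1-\theta}I\Big),$$
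$$\tilde w_j=\frac{(\mathbb E_q\phi_j)^2}{\lambda B},\qquad\tilde\pi_j=\frac{\phi_j\,q}{\mathbb E_q\phi_j}.$$
Claim 2 of Lemma 1, with $f=q/p$, gives $\sum_j\tilde w_j\le1$. Also
$$\int\tilde\pi_j^2/\tilde p=\frac{B\,\mathbb E\phi_j^2}{(\mathbb E_q\phi_j)^2}\le\frac1{\tilde w_j}.$$
After rescaling, (K1) gives $|\mathbb E_{\tilde\pi_j}x|^2\le2\frac{1+\theta}{1-\theta}\log(1/\tilde w_j)$. Summing over $j$ and using (3),
$$|\mathbb E_q\tau|^2\le2\lambda\,\theta^2(1-\theta^2)^{-1-d/2}\log J .$$
For $d\ge2$ and $\theta^2\le1/d$, the factor $(1-\theta^2)^{-1-d/2}$ is bounded by an absolute constant. The first bound now follows from $\|\Sigma\|_F\ge\sqrt d\,\lambda$.

For the KSD, the one-coordinate integrals of Section F, with variance $1+\theta$, give
$$|\mathbb E_q\tau|^2=\frac{\theta^2}{(1+\theta)^2}\,\mathbb E_{x,y\sim q}\big[k(x,y)\,x^\top y\big]=\theta^2\,db\,\big(1+2b(1+\theta)\big)^{-1-d/2}.$$
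Since $1+2b(1+\theta)\le(1+2b)(1+2/d)$, this is at least $c\,\theta^2\sqrt d\,(1+2b)^{-d/2}$. The second bound follows from (10). ∎

## H Known Results

**(K1) Gaussian maximum entropy** [7]. If a density $\pi$ has mean $m$ and $\operatorname{tr}\operatorname{Cov}(\pi)=ds^2$, then
$$\mathrm{KL}\big(\pi\,\|\,\mathcal N(0,I_d)\big)\ge\tfrac12|m|^2+\tfrac d2\,(s^2-1-\log s^2).$$

**(K2) Transport inequality** [18]. If $p\propto e^{-V}$ with $\nabla^2V\succeq I$, then
$$|\mathbb E_\pi x-\mathbb E_px|^2\le W_2^2(\pi,p)\le2\,\mathrm{KL}(\pi\|p).$$

**(K3) Mehler's formula** [8]. Let $f$ be a polynomial of pure Hermite degree $l$, let $z$ be standard normal, and let $0\le\rho\le1$. The mean of $f(\rho y+\sqrt{1-\rho^2}\,z)$ is $\rho^lf(y)$. Each $\partial_if$ has pure Hermite degree $l-1$, and $\mathbb E|\nabla f|^2=l\,\mathbb Ef^2$.

**(K4) Matrix Rademacher series** [21, Theorem 4.1.1]. For fixed symmetric $D\times D$ matrices $C_j$ and independent uniform signs $\epsilon_j$, the mean of $\|\sum_j\epsilon_jC_j\|$ is at most $\sqrt{2\log(2D)}\,\|\sum_jC_j^2\|^{1/2}$.

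**(K5) Carbery–Wright inequality** [2]. There is an absolute constant $C_0$ such that every nonzero polynomial $P$ of degree at most two in independent standard normal variables satisfies $\mathbb P(|P|\le\delta\|P\|_{L^2})\le C_0\sqrt\delta$ for all $\delta>0$. The constant does not depend on the number of variables, so the bound extends to nonzero $L^2$ limits of such polynomials.
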